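\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{alg}[lem]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[lem]{Assumption}
\newtheorem{exm}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\title{A Short Convergence Proof for Tseng's Splitting Method in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tseng's method finds a zero of the sum of a maximal monotone operator and a
monotone Lipschitz operator. Shehu carried it over to 2-uniformly convex,
uniformly smooth Banach spaces. He proved weak convergence when the duality
mapping is weakly sequentially continuous, and strong convergence of an anchored
variant in general. We give a short, self-contained proof of both theorems,
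including the description of the limits, the residual rate and the line search
version. The main observation is that the descent inequality for a single step
already characterizes the solution set, so that maximality of the sum is not
needed. The strong convergence proof has no case distinction and no preliminary
boundedness argument. We also show by an example which normalization of the
convexity constant the step-size bound requires.
\end{abstract}

\section{Introduction}

\noindent
Let $A:E\to E^*$ be monotone and Lipschitz continuous and let $B:E\to2^{E^*}$ be
maximal monotone, where $E$ is a real Banach space with dual $E^*$. This paper
concerns the problem of finding $x\in E$ with
\begin{equation}\label{problem}
0\in Ax+Bx.
\end{equation}
We write $S$ for its set of solutions. Monotone variational inequalities and
composite convex minimization are the standard instances.

\medskip\noindent
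In Hilbert spaces, Tseng \cite{Tseng} solved \eqref{problem} by following each
forward-backward step with a second forward step, and Gibali and Thong
\cite{GibaliThong} gave strongly convergent modifications. Shehu
\cite[Theorems 3.6 and 3.12]{Shehu} proved weak and strong convergence theorems
in 2-uniformly convex, uniformly smooth spaces. Further variants in Banach spaces
appear in \cite{Abass,Adamu,Tang}.

\medskip\noindent
Parts of the argument in \cite{Shehu} can be replaced by known results. Solodov
and Svaiter \cite{SS1} recognized Tseng's step as an inexact proximal step, and
in \cite{SS2} they estimated such steps for Bregman distances. Our descent
inequality is obtained in their way. The anchored iteration can be placed under a
general theorem of Aoyama, Kimura and Kohsaka \cite[Theorem 4.1]{AKK}, but the
proof of that theorem, like the one in \cite{Shehu}, has two cases and rests on
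the lemmas of Maing\'e \cite{Mainge} and Xu \cite{Xu02}. Weak cluster points are
customarily shown to be solutions through the maximality of $A+B$. This remains
so in recent Hilbert space proofs \cite{Le,MR}.

\medskip\noindent
In this paper we simplify the analysis at three places.
\begin{itemize}
\item The descent inequality holds for every Minty solution of \eqref{problem}.
Applied to a step that starts at such a point, it shows that the point belongs to
$S$. This replaces the theorem on maximality of the sum.
\item One chain of inequalities shows that the generalized projections of the
iterates onto $S$ converge to any given weak cluster point. Weak convergence and
the description of the limit follow together. No Cauchy estimate is needed, nor
the variational characterization of the projection.
\item For the anchored method we use an exact identity whose error term contains
the function that the limit point minimizes. One weak compactness argument then
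replaces the boundedness proof, the two cases and Maing\'e's lemma.
\end{itemize}
From monotone operator theory the convergence proofs use only the existence of
the resolvent of $B$, without which the method is not defined.

\section{Preliminaries}

\noindent
Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space,
and $\langle x,\xi\rangle$ is the value of $\xi\in E^*$ at $x\in E$. Strong and
weak convergence are written $\to$ and $\rightharpoonup$. The normalized duality
mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$; it satisfies
$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is called \emph{weakly sequentially
continuous} if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. We use
two textbook facts.
\begin{itemize}
\item $E$ is reflexive and strictly convex. The mapping $J$ is bijective and
uniformly continuous on bounded sets, and $J^{-1}$ is the duality mapping of
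$E^*$ (see \cite{Takahashi}).
\item If $B$ is maximal monotone and $\lambda>0$, then $(J+\lambda B)^{-1}$ is a
single-valued mapping defined on all of $E^*$ (see \cite{Rock1}).
\end{itemize}

\noindent
Following Alber \cite{Alber}, put
\[
\phi(p,x):=\|p\|^2-2\langle p,Jx\rangle+\|x\|^2 .
\]
The 2-uniform convexity of $E$ and the 2-uniform smoothness of $E^*$ enter
through constants $\mu,\kappa>0$ such that
\begin{align}
\|p-x\|^2&\le\mu\,\phi(p,x) &&(p,x\in E),\label{mu}\\
\|\xi+\eta\|^2&\le\|\xi\|^2+2\langle J^{-1}\xi,\eta\rangle+2\kappa^2\|\eta\|^2
&&(\xi,\eta\in E^*).\label{kappa}
\end{align}
Such constants exist (see \cite{Xu91}, or Remark \ref{constants} below), and we
fix any pair of them. They are the constants with which the proofs in
\cite{Shehu} are carried out.

\medskip\noindent
The function $\phi(\cdot,x)$ is continuous and strictly convex, and by \eqref{mu}
it is nonnegative with bounded sublevel sets. Hence it is weakly lower
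semicontinuous and has exactly one minimizer on each nonempty closed convex set
$C$. This minimizer is the \emph{generalized projection} $\Pi_Cx$.

\medskip\noindent
The two identities in the next lemma are standard for Bregman distances; compare
\cite{SS2} and \cite{Banerjee}.

\begin{lem}\label{algebra}
Let $p,x,y,w\in E$ and $\alpha\in[0,1]$.
\begin{itemize}
\item[{\rm(i)}]
$\phi(p,x)-\phi(p,w)=\phi(y,x)-\phi(y,w)+2\langle y-p,Jx-Jw\rangle$.
\item[{\rm(ii)}] If $Jy=\alpha Jx+(1-\alpha)Jw$, then
\[
\phi(p,y)=\alpha[\phi(p,x)-\phi(y,x)]+(1-\alpha)[\phi(p,w)-\phi(y,w)].
\]
\item[{\rm(iii)}] $\phi(y,w)\le2\kappa^2\|Jy-Jw\|^2$.
\end{itemize}
\end{lem}

\begin{proof}
In (i) and in (ii), the difference of the two sides does not depend on $p$, and
it vanishes at $p=y$. Part (iii) is \eqref{kappa} with $\xi=Jy$ and $\eta=Jw-Jy$.
\end{proof}

\section{Approximation Method}

\noindent
We begin with the hypotheses and the method of \cite{Shehu}. The step-size
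condition is stated so as to cover both of the rules considered there.

\begin{asm}\label{operators}
The operator $B:E\to2^{E^*}$ is maximal monotone, $A:E\to E^*$ is monotone and
$L$-Lipschitz with $L>0$, and $S\ne\emptyset$.
\end{asm}

\begin{asm}\label{steps}
There are constants $a>0$ and $0<\theta<1/(\sqrt{2\mu}\,\kappa)$ such that the
step-sizes $\lambda_n$ and the points $x_n,y_n$ in \eqref{step} below satisfy
\[
\lambda_n\ge a,\qquad \lambda_n\|Ax_n-Ay_n\|\le\theta\|x_n-y_n\|\qquad(n\ge1).
\]
We set $\delta:=1/\mu-2\kappa^2\theta^2$, so that $\delta>0$.
\end{asm}

\begin{alg}\label{plain}\mbox{}\\
\textbf{Step 0}: Choose $x_1\in E$ and put $n=1$.\\
\textbf{Step 1}: With a step-size $\lambda_n>0$, form
\begin{equation}\label{step}
\begin{aligned}
y_n&=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\\
w_n&=J^{-1}[Jy_n-\lambda_n(Ay_n-Ax_n)].
\end{aligned}
\end{equation}
\textbf{Step 2}: Put $x_{n+1}=w_n$, increase $n$ by one and return to Step 1.
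\end{alg}

\noindent
The two rules of \cite{Shehu} fit Assumption \ref{steps} as follows.
\begin{itemize}
\item \emph{Prescribed steps.} If
$0<a\le\lambda_n\le b<1/(\sqrt{2\mu}\,\kappa L)$, take $\theta=bL$.
\item \emph{Line search.} Given $\theta$ as above, $\gamma>0$ and $l\in(0,1)$,
try $\lambda_n=\gamma,\gamma l,\gamma l^2,\dots$ until the resulting $y_n$
satisfies $\lambda_n\|Ax_n-Ay_n\|\le\theta\|x_n-y_n\|$. Every value at most
$\theta/L$ passes this test. So the search ends, and we may take
$a=\min\{\gamma,\theta l/L\}$.
\end{itemize}
In \cite{Shehu} the methods halt when $x_n=y_n$; in that case $x_n\in S$ by Lemma
\ref{descent}(i). We omit this test, so that all sequences are infinite.

\subsection{Convergence Analysis}

\noindent
Assumption \ref{operators} is in force from now on, and $\theta,\delta$ are as in
Assumption \ref{steps}. Consider the set of solutions in the sense of Minty
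\cite{Minty},
\[
M:=\{p\in E:\ \langle q-p,v\rangle\ge0\ \text{ whenever } v\in(A+B)q\}.
\]
This set is closed and convex, and $S\subset M$ because $A+B$ is monotone.

\begin{lem}\label{descent}
Let $y,w$ be obtained from $x\in E$ and $\lambda>0$ as in \eqref{step}, and
suppose that $\lambda\|Ax-Ay\|\le\theta\|x-y\|$. Then
\begin{itemize}
\item[{\rm(i)}] $Jx-Jw\in\lambda(A+B)y$ and $\|y-w\|\le\|x-y\|$;
\item[{\rm(ii)}] $\phi(p,w)+\delta\|x-y\|^2\le\phi(p,x)$ for every $p\in M$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{step}, $Jx-Jw=\lambda Ay+(Jx-\lambda Ax-Jy)\in\lambda Ay+\lambda By$.
Since $Jy-Jw=\lambda(Ay-Ax)$, Lemma \ref{algebra}(iii) gives
\[
\phi(y,w)\le2\kappa^2\theta^2\|x-y\|^2 .
\]
Together with \eqref{mu} and $2\mu\kappa^2\theta^2<1$, this proves (i). If
$p\in M$, then $\langle y-p,Jx-Jw\rangle\ge0$ by (i). Hence Lemma
\ref{algebra}(i) and \eqref{mu} yield
\[
\phi(p,x)-\phi(p,w)\ge\phi(y,x)-\phi(y,w)\ge\delta\|x-y\|^2.\qedhere
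\]
\end{proof}

\noindent
The next lemma takes the place of the maximality of $A+B$.

\begin{lem}\label{cluster}\mbox{}
\begin{itemize}
\item[{\rm(i)}] $S=M$. In particular, $S$ is closed and convex.
\item[{\rm(ii)}] Let $\{x_n\}$ be any sequence in $E$, let $y_n,w_n$ be given by
\eqref{step}, and let Assumption \ref{steps} hold. If $x_n\rightharpoonup p$ and
$x_n-y_n\to0$ along a subsequence, then $p\in S$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $p\in M$, apply Lemma \ref{descent} with $x=p$ and $\lambda=\theta/L$.
As $\phi(p,p)=0$, its part (ii) forces $y=w=p$. Its part (i) then reads
$0\in\lambda(A+B)p$.

(ii) We take limits along the subsequence. The element
$v_n:=(Jx_n-Jw_n)/\lambda_n$ of $(A+B)y_n$ satisfies
\[
a\|v_n\|\le\|Jx_n-Jy_n\|+\theta\|x_n-y_n\|\to0,
\]
since $J$ is uniformly continuous on bounded sets. Also $y_n\rightharpoonup p$.
For $v\in(A+B)q$, monotonicity gives
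$0\le\langle q-y_n,v-v_n\rangle\to\langle q-p,v\rangle$. Thus $p\in M=S$.
\end{proof}

\noindent
We can now prove the weak convergence theorem. It contains Theorems 3.6 and 3.10
of \cite{Shehu}.

\begin{thm}\label{weak}
Let $\{x_n\}$ be produced by Algorithm \ref{plain} under Assumptions
\ref{operators} and \ref{steps}. If $J$ is weakly sequentially continuous, then
there is $z\in S$ such that $x_n\rightharpoonup z$ and $\Pi_Sx_n\to z$.
\end{thm}

\begin{proof}
For each $p\in S$, Lemma \ref{descent}(ii) shows that $\phi(p,x_n)$ is
nonincreasing and that
\begin{equation}\label{sum}
\delta\sum_{n=1}^\infty\|x_n-y_n\|^2\le\phi(p,x_1).
\end{equation}
So $\{x_n\}$ is bounded and $x_n-y_n\to0$. Let $x_{n_k}\rightharpoonup z$ be any
weakly convergent subsequence. Then $z\in S$ by Lemma \ref{cluster}(ii); put
$\ell:=\lim_n\phi(z,x_n)$. Since $Jx_{n_k}\rightharpoonup Jz$, for each $p\in S$
we have
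\[
\phi(p,x_{n_k})=\phi(z,x_{n_k})+\|p\|^2-\|z\|^2-2\langle p-z,Jx_{n_k}\rangle
\to\ell+\phi(p,z).
\]
A nonincreasing sequence stays above its limit, so
$\ell+\phi(p,z)\le\phi(p,x_n)$ for all $p\in S$ and all $n$. The choice
$p=\Pi_Sx_n$ gives
\[
\ell+\phi(\Pi_Sx_n,z)\le\phi(\Pi_Sx_n,x_n)\le\phi(z,x_n)\to\ell .
\]
By \eqref{mu}, the whole sequence $\{\Pi_Sx_n\}$ converges to $z$. Hence all
weakly convergent subsequences of $\{x_n\}$ have the same limit. As $\{x_n\}$ is
bounded and $E$ is reflexive, $x_n\rightharpoonup z$.
\end{proof}

\noindent
Inequality \eqref{sum} does not depend on the weak continuity of $J$, and it gives
the rate of \cite[Theorem 3.7]{Shehu}:
\[
\min_{1\le k\le n}\|x_k-y_k\|\le\sqrt{\frac{\phi(p,x_1)}{\delta n}}
\qquad(p\in S).
\]

\noindent
We turn to the variant with an anchor of Halpern type \cite{Halpern}. The theorem
below contains \cite[Theorem 3.12]{Shehu}.

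\begin{alg}\label{anchored}\mbox{}\\
\textbf{Step 0}: Choose $x_1\in E$ and $\{\alpha_n\}\subset(0,1)$, and put $n=1$.\\
\textbf{Step 1}: Form $y_n$ and $w_n$ by \eqref{step}.\\
\textbf{Step 2}: Put $x_{n+1}=J^{-1}[\alpha_nJx_1+(1-\alpha_n)Jw_n]$, increase
$n$ by one and return to Step 1.
\end{alg}

\begin{thm}\label{strong}
Let $\{x_n\}$ be produced by Algorithm \ref{anchored} under Assumptions
\ref{operators} and \ref{steps}. If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,
then $x_n\to\Pi_Sx_1$.
\end{thm}

\begin{proof}
Let $h:=\phi(\cdot,x_1)$, so that $z:=\Pi_Sx_1$ minimizes $h$ on $S$. Put
\[
s_n:=\phi(z,x_n),\qquad d_n:=\delta\|x_n-y_n\|^2+\phi(x_{n+1},w_n).
\]
Lemmas \ref{algebra}(ii) and \ref{descent}(ii) give
\begin{align}
s_{n+1}&=\alpha_n[h(z)-h(x_{n+1})]
 +(1-\alpha_n)[\phi(z,w_n)-\phi(x_{n+1},w_n)]\nonumber\\
&\le(1-\alpha_n)s_n+e_n,\label{recursion}
\end{align}
where $e_n:=\alpha_n[h(z)-h(x_{n+1})]-(1-\alpha_n)d_n$.

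Fix $\varepsilon>0$. We claim that $e_n\le\varepsilon\alpha_n$ for all large $n$.
If not, then, since $d_n\ge0$ and $h\ge0$, there is a subsequence along which
\[
h(x_{n+1})<h(z)-\varepsilon\qquad\text{and}\qquad
d_n\le\frac{\alpha_n}{1-\alpha_n}\,h(z)\to0 .
\]
By the first inequality these points $x_{n+1}$ are bounded. After a further
extraction, $x_{n+1}\rightharpoonup p$ with $h(p)\le h(z)-\varepsilon$. By the
second inequality, $x_n-y_n\to0$ and $x_{n+1}-w_n\to0$ along the subsequence, and
then $y_n-w_n\to0$ by Lemma \ref{descent}(i). So $x_n\rightharpoonup p$ along it
as well, and Lemma \ref{cluster}(ii) gives $p\in S$. This contradicts the
minimality of $h(z)$ and proves the claim.

By \eqref{recursion}, there is now an $N$ with
$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for $n\ge N$. Therefore
\[
s_{n+1}\le\varepsilon+s_N\prod_{k=N}^n(1-\alpha_k)\to\varepsilon .
\]
Since $\varepsilon$ was arbitrary, $s_n\to0$, and $x_n\to z$ by \eqref{mu}.
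\end{proof}

\noindent
This completes the convergence analysis. The rest of the section comments on its
sources and on the constants.

\begin{rem}
The limit computation in Theorem \ref{weak} is a Bregman form of Opial's argument
\cite{Opial}. The description of the weak limit by generalized projections goes
back at least to \cite{KKT}. Keeping a negative residual inside the error term,
as in \eqref{recursion}, is a device that we recall from Hilbert space work on
Halpern-type methods and do not claim as new. A related way of avoiding two cases
is the sequence lemma of Saejung and Yotkaew \cite{SY}. The last paragraph of the
proof of Theorem \ref{strong} is the usual proof of Xu's lemma \cite{Xu02}.
\end{rem}

\begin{rem}\label{constants}
The letter $\mu$ has two meanings in \cite{Shehu}. In Lemma 2.11 there, and in
the convergence proofs, it is the constant of \eqref{mu}. After Lemma 2.1 there,
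and by name in Assumption 3.2, it is the least $\mu_0\ge1$ for which
\begin{equation}\label{bcl}
\tfrac12(\|x+y\|^2+\|x-y\|^2)\ge\|x\|^2+\mu_0^{-2}\|y\|^2\qquad(x,y\in E);
\end{equation}
the existence of $\mu_0$ characterizes 2-uniform convexity \cite{BCL}. The two are
related by the fact that $\mu=2\kappa^2=\mu_0^2$ is admissible in \eqref{mu} and
\eqref{kappa}.

To see this, let $c$ be the infimum of $\phi(x+u,x)/\|u\|^2$ over $x\in E$ and
$u\ne0$. Applied to $x+u/2$ and $u/2$, inequality \eqref{bcl} becomes
\[
\tfrac12\phi(x+u,x)\ge\phi(x+u/2,x)+\tfrac14\mu_0^{-2}\|u\|^2.
\]
Thus $c/2\ge c/4+\mu_0^{-2}/4$, which is \eqref{mu} with $\mu=\mu_0^2$. Next,
\eqref{mu} implies
\begin{align*}
\phi(y,w)&=2\langle y-w,Jy-Jw\rangle-\phi(w,y)\\
&\le2\|y-w\|\,\|Jy-Jw\|-\mu^{-1}\|y-w\|^2\le\mu\|Jy-Jw\|^2,
\end{align*}
which is \eqref{kappa} with $2\kappa^2=\mu$.

The step-size bound has to be read with the constant of \eqref{mu}, as we have
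done. With $\mu_0$ in its place both convergence theorems would be false, as the
next example shows.
\end{rem}

\begin{exm}
Let $E=\mathbb R\times\mathbb C$, identified with its dual through the real
Euclidean inner product, and let $|\cdot|$ be the Euclidean norm. Let $\nu$ be the
norm whose unit ball is the sum of the Euclidean unit ball and the disc
$\{(0,u):|u|\le1\}$. This body is a union of Euclidean unit balls, so $\nu$ is
smooth. Moreover $|x|/2\le\nu(x)\le|x|$, and $\nu(t,u)=t$ when $|u|\le t$. Give
$E$ the norm
\[
\|x\|:=(\nu(x)^2+\tau|x|^2)^{1/2},\qquad\tau:=10^{-4}.
\]
It is smooth, hence uniformly smooth by compactness, and
\begin{equation}\label{cone}
J(t,u)=((1+\tau)t,\tau u)\qquad\text{when }|u|<t.
\end{equation}
Convexity of $\nu^2$ and the parallelogram law give $\mu_0^2\le m:=1+1/\tau$. By
Remark \ref{constants}, the least $\kappa$ satisfies $2\kappa^2\le m$.

Take $B=0$ and $A(t,u)=(0,iu)$, so that $S=\mathbb R\times\{0\}$. The operator $A$
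is skew, hence monotone. We may take $L=4$, since the dual norm of $Ax$ is at most
$2|Ax|\le4\|x\|$. The constant step $\lambda_n=\tau$ satisfies
\[
\tau<\tfrac14m^{-3/4}\le1/(\sqrt{2\mu_0}\,\kappa L).
\]
If $x_n=(2,u_n)$ with $|u_n|\le1$, then \eqref{cone} gives $y_n=(2,(1-i)u_n)$ and
$w_n=(2,-iu_n)$. Started at $x_1=(2,1)$, Algorithm \ref{plain} therefore cycles
through four distinct points.

For Algorithm \ref{anchored} with the same $x_1$, let $\alpha_n=1/n$ if $4$
divides $n$, and $\alpha_n=4^{-n}$ otherwise. By \eqref{cone} and induction,
$x_n=(2,u_n)$ with $|u_n|\le1$ and $u_{n+1}=\alpha_n-(1-\alpha_n)iu_n$. The
numbers $U_n:=i^{n-1}u_n$ satisfy $U_1=1$ and
$U_{n+1}=\alpha_ni^n+(1-\alpha_n)U_n$. Hence
\[
|U_n-1|\le\sum_{k\ge1}\alpha_k|i^k-1|\le2\sum_{k\ge1}4^{-k}=\tfrac23 .
\]
So $|u_n|\ge1/3$ for all $n$, and $\{x_n\}$ stays away from $S$.
\end{exm}

\section{Application}

\noindent
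The results of \cite[Section 4]{Shehu} on the problem
\begin{equation}\label{minimize}
\min_{x\in E}\ f(x)+g(x)
\end{equation}
follow at once. Here $f:E\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower
semicontinuous, and $g:E\to\mathbb R$ is convex with an $L$-Lipschitz G\^ateaux
derivative. For $A=\nabla g$ and $B=\partial f$, the first line of \eqref{step}
says that $y_n$ minimizes
\[
y\mapsto\lambda_nf(y)+\lambda_n\langle y,\nabla g(x_n)\rangle+\tfrac12\phi(y,x_n).
\]

\begin{thm}
Suppose that the set $S$ of minimizers of \eqref{minimize} is nonempty. Take
$A=\nabla g$ and $B=\partial f$, with step-sizes satisfying Assumption \ref{steps}.
\begin{itemize}
\item[{\rm(i)}] If $J$ is weakly sequentially continuous, the iterates of
Algorithm \ref{plain} converge weakly to the point $\lim_n\Pi_Sx_n$ of $S$.
\item[{\rm(ii)}] If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, the iterates of
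Algorithm \ref{anchored} converge strongly to $\Pi_Sx_1$.
\end{itemize}
\end{thm}

\begin{proof}
The operator $\nabla g$ is monotone, $\partial f$ is maximal monotone
\cite{Rock2}, and the minimizers of $f+g$ are the zeros of $\nabla g+\partial f$.
Apply Theorems \ref{weak} and \ref{strong}.
\end{proof}

\section{Conclusion}

\noindent
All the convergence results of \cite{Shehu} follow from one estimate for a single
Tseng step, two identities for $\phi$ and weak compactness. The same estimate
identifies the solution set, so no sum theorem is required. Since the step-sizes
enter only through Assumption \ref{steps}, the strong convergence theorem also
holds with the line search. We have not tried to remove the weak sequential
continuity of $J$ from Theorem \ref{weak}, where it is used for a single passage
to the limit.

\end{document}
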